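# Verifying Perturbation Resilience: Clustering Guarantees without a Promise

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering instance is $\alpha$-perturbation resilient if its optimal clustering survives every rescaling of individual distances by factors in $[1,\alpha]$. Efficient algorithms are known for such instances, but their guarantees rest on a promise that the user cannot check. We show that the promise can be checked in polynomial time up to a gap in the parameters, and that for $\alpha>1$ some gap is necessary unless $P=NP$.

Our main result concerns $k$-median and $k$-means in finite metrics, with centers chosen from the data and with arbitrary perturbations (not necessarily symmetric or metric). On every input, we compute a partition and a bound on the number of points on which it can differ from the optimum of any $\alpha$-perturbation. The bound is at most $\mathrm{poly}(\alpha)$ times the number of points that $\beta$-perturbations really do move, where $\beta=(C\alpha)^{48}$ for a large constant $C$. We also list clusters that provably survive all $\alpha$-perturbations, and the list contains every cluster that survives all $\beta$-perturbations. Nothing is assumed about stability, $k$, or the cluster sizes.

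For $k$-center we determine the exact gap. Distinguishing $\beta$-resilient instances from instances that are not $\alpha$-resilient takes polynomial time when $\beta\ge\alpha+1$ in the asymmetric case, and when $\beta\ge\max\{2,(\alpha+\sqrt{\alpha^2+4\alpha})/2\}$ in the symmetric case. It is coNP-hard for all other $\beta\ge\alpha\ge1$.

## 1 Introduction

Center-based clustering asks for $k$ centers that minimize the maximum distance from a point to its center ($k$-center), the sum of these distances ($k$-median), or the sum of their squares ($k$-means). All three problems are NP-hard. Beyond worst-case analysis tries to explain why they are often solved anyway. One of its main notions is the *perturbation resilience* of Bilu and Linial [8]: measured distances are inexact, so a meaningful optimum should not depend on their precise values. Under 2-perturbation resilience, all three objectives can be optimized in polynomial time [1, 4], and so can asymmetric $k$-center [4].

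Balcan, Haghtalab and White [4] point out two weaknesses of this theory. First, real data may be resilient only in part. They address this through *local* resilience, which concerns a single cluster, and through $(\alpha,\epsilon)$-resilience [5], which lets $\epsilon n$ points move. Second, resilience quantifies over all perturbations, and they note that no test was known short of solving exponentially many instances. Ben-David [6] likewise lists efficient testing among the requirements for a useful notion of clusterability, and conjectures that testing is NP-hard.

The two weaknesses compound each other. An algorithm may return every resilient cluster, yet the user does not learn which of the returned clusters those are. It may misclassify only $\epsilon n$ points, yet the user does not learn $\epsilon$. In this work we show that both pieces of information can be computed from the data, up to a loss in the parameters.

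### 1.1 Our results and techniques

Let $\mathrm{ins}(\alpha)$ be the largest number of points on which the optima of two $\alpha$-perturbations can differ.

**Exact thresholds for $k$-center.** In Section 3 we find all pairs $(\alpha,\beta)$ for which $\beta$-resilient instances can be efficiently told apart from instances that are not $\alpha$-resilient, assuming $P\ne NP$. Symmetric and asymmetric $k$-center have the same threshold for recovery [4]. For verification, their thresholds differ at every $\alpha>1$.

**An error bound on every input.** In Section 4 we treat $k$-median and $k$-means with centers from the data. We compute a partition $\mathcal P$ and a number $E\le\mathrm{poly}(\alpha)\cdot\mathrm{ins}(\beta)$, where $\beta=(C\alpha)^{48}$, such that every optimum of every $\alpha$-perturbation is within $E$ points of $\mathcal P$. At $\alpha=1$, this certifies the distance to the true optimum, up to a constant factor times the instability under constant-factor perturbations. The main tool is a polynomial-size list of partitions that reflects, in both directions, how far the optimum can move.

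**Certifying individual clusters.** In Section 5 we show that the same list certifies every locally $\beta$-resilient cluster, however hard the rest of the instance is. Certified clusters can be removed safely. This gives an exact algorithm that is exponential only in the number of remaining points.

**Hardness of exact testing.** In Section 6 we show that deciding $\alpha$-resilience is coNP-hard for $k$-median and $k$-means at every $\alpha>1$. This confirms Ben-David's conjecture for perturbation resilience as defined here.

| Objective | Task | Result | Theorem |
|---|---|---|---|
| Asymmetric $k$-center | $\beta$-resilient vs. not $\alpha$-resilient | polynomial if $\beta\ge\alpha+1$, else coNP-hard | 3.1 |
| Symmetric $k$-center | same | polynomial if $\beta\ge2$ and $\beta^2\ge\alpha(\beta+1)$, else coNP-hard | 3.1 |
| $k$-median, $k$-means | bound the number of unstable points | polynomial, $\beta=(C\alpha)^{48}$ | 4.1 |
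| $k$-median, $k$-means | certify resilient clusters | polynomial, $\beta=(C\alpha)^{48}$ | 5.1 |
| $k$-median, $k$-means | decide $\alpha$-resilience, $\alpha>1$ | coNP-hard | 6.1 |

The constants in Sections 4 and 5 are far too large for practical use. The certificates there are valid against all perturbations, including metric ones. Their tightness is measured against arbitrary perturbations.

### 1.2 Related work

**Perturbation resilience.** The factor that suffices for exact center-based clustering was lowered from 3 [2] to $1+\sqrt2$ [5], and then to 2 [4, 1]. Balcan and Liang [5] approximate $k$-median under $(\alpha,\epsilon)$-resilience when all clusters are large. Balcan and White [3] use local search to return the locally resilient clusters, building on [10]. These results do not identify the resilient part of an instance.

**Certificates.** Chekuri and Gupta [9] give LP-based algorithms for $k$-center that either find the optimum or refute 2-resilience. Certified algorithms [11] return a solution that is optimal for *some* perturbation. Neither shows that a solution is optimal for *all* perturbations. Meilă and Zhang [12] use convex relaxations to bound the distance from a given clustering to the optimum. They leave open whether their method succeeds on all clusterable inputs.

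**Recognition.** Ravichandran and Reyzin [14] prove that recognizing stability is coNP-complete for the sum-of-radii objective. They also use the fact that merging clusters in one place frees a center for use elsewhere. That effect is the main difficulty in Section 4.

## 2 Preliminaries and basic properties

An instance consists of a set $S$ of $n$ points, a rational metric $d$, and an integer $2\le k<n$. For asymmetric $k$-center, $d$ need not be symmetric, and distances run from center to point. We write $d(X,p)=\min_{x\in X}d(x,p)$, with $\min\emptyset=\infty$.

A *solution* is a set $X\subseteq S$ of $k$ centers with an assignment $\sigma:S\to X$ that fixes $X$. Its *clustering* is the partition into fibers of $\sigma$.

As in [4], an *$\alpha$-perturbation* is any function $d'$ on $S\times S$ with $d\le d'\le\alpha d$. All parameters are rational. A solution, or its clustering, is *$\alpha$-optimal* if under some $\alpha$-perturbation $X$ is optimal and $\sigma$ sends each point to a nearest center. Ties may be broken arbitrarily.

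The distance between two partitions is the least number of points whose removal makes them equal. A pair of points is *discordant* if it is together in one partition and apart in the other. If $\nu$ is the maximum number of disjoint discordant pairs, the distance lies in $[\nu,2\nu]$.

**Definition 2.1.** Let $\mathrm{ins}(\alpha)$ be the maximum distance between two $\alpha$-optimal clusterings.

- The instance is *$\alpha$-PR* if $\mathrm{ins}(\alpha)=0$.
- It is *$(\alpha,\epsilon)$-PR* if all $\alpha$-optimal clusterings are within $\epsilon n$ of one optimal clustering.
- A set is an *$\alpha$-resilient cluster* if it is a cluster of every $\alpha$-optimal clustering.
- The instance is *$\alpha$-MPR* [1] if it has a single $\alpha$-optimal clustering when perturbations must obey the triangle inequality, and also symmetry for symmetric problems.

For $k$-median put $z=1$, and for $k$-means put $z=2$. Write $c=d^z$ and $\gamma=\alpha^z$. For these two objectives we use the following standard criterion (see [8, 11]).

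**Fact 2.2 (Exchange).** A solution $\sigma$ is $\alpha$-optimal if and only if
$$\sum_{p\in U}c(\sigma(p),p)\le\gamma\sum_{p\in U}c(\tau(p),p)$$
for every $U\subseteq S$ and every map $\tau:S\to S$ that takes at most $k$ values and agrees with $\sigma$ outside $U$.

*Proof.* For necessity, compare the perturbed costs and cancel the terms outside $U$. For sufficiency, multiply by $\alpha$ every distance that $\sigma$ does not use. ∎

## 3 Verifying perturbation resilience for $k$-center

For fixed $1\le\alpha\le\beta$, the problem $\mathrm{Test}(\alpha,\beta)$ is to accept every $\beta$-PR instance and reject every instance that is not $\alpha$-PR.

**Theorem 3.1.** $\mathrm{Test}(\alpha,\beta)$ is solvable in polynomial time for asymmetric $k$-center if $\beta\ge\alpha+1$, and for symmetric $k$-center if $\beta\ge2$ and $\beta^2\ge\alpha(\beta+1)$. In all other cases it is coNP-hard. The same holds with MPR in place of PR.

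Our algorithms accept all $\beta$-MPR instances and only $\alpha$-PR instances. Our hard instances are either $\beta$-PR or not $\alpha$-MPR. This covers both notions.

### 3.1 Algorithms

**Lemma 3.2.** Suppose the instance is $\beta$-MPR, with optimal clusters $C_1,\dots,C_k$ and radius $r$. Every set $X$ of $k$ centers with cost at most $\beta r$ has exactly one point $x_i$ in each $C_i$. Moreover, $d(x_j,p)>\beta\min\{r,d(x_i,p)\}$ for all $p\in C_i$ and $j\ne i$.

*Proof.* Give each pair in different clusters length $d$, and each pair in one cluster length $\max\{d,\beta\min\{d,r\}\}$. The shortest-path distance $d'$ is a metric $\beta$-perturbation.

Every optimal center set for $d'$ induces $C_1,\dots,C_k$ without ties. So a shortest path from one of its centers $x$ to a point $p$ of the same cluster stays in that cluster. Hence $d'(x,p)\ge\beta\min\{r,d(x,p)\}$, and the optimum under $d'$ is at least $\beta r$.

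The set $X$ has $d'$-cost at most $\beta r$, so it is optimal. Finally, $d(x_j,p)\ge d'(x_j,p)>d'(x_i,p)$. ∎

There is a polynomial-time algorithm that finds the optimal clustering of every 2-MPR instance, symmetric or asymmetric [4, 9]. We run it and reject unless it returns a partition $C_1,\dots,C_k$. Let $c_i$ be the best center inside $C_i$, and let $r$ be the largest resulting radius. Every $\alpha$-optimal center set has cost at most $\alpha r$.

**Asymmetric test.** Call $x\in C_i$ *viable* if $d(x,c_i)\le\alpha r$. Accept if the following hold for all $i$.

1. $d(q,c_i)>\alpha r$ for all $q\notin C_i$.
2. $d(y,p)>\alpha\min\{r,d(x,p)\}$ for all $p\in C_i$, viable $x\in C_i$, and viable $y\notin C_i$.

Suppose the test accepts. By condition 1, an $\alpha$-optimal center set has one viable point in each cluster. If $p\in C_i$ were assigned to a center $y\notin C_i$ rather than to $x\in C_i$, then $d(y,p)\le\alpha\min\{r,d(x,p)\}$. This contradicts condition 2, so the instance is $\alpha$-PR.

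Now suppose the instance is $\beta$-MPR with $\beta\ge\alpha+1$. A viable point covers its cluster within $\beta r$, so condition 2 follows from Lemma 3.2.

If $q$ violates condition 1, then $\{c_l:l\ne i\}\cup\{q\}$ has cost at most $\beta r$ and misses $C_i$. By the lemma, it cannot extend to a $k$-set missing $C_i$. So all other clusters are singletons, and some $p\in C_i$ has $d(c_i,p)=r$. But $d(q,p)\le\beta r$, contradicting the lemma.

**Symmetric test.** Accept if the following hold for all $i$ and all $y\notin C_i$.

1. Some point of $C_i$ is farther than $\beta r$ from $y$.
2. $d(y,p)>\beta\min\{r,d(x,p)\}$ for all $x,p\in C_i$.

Suppose the instance is $\beta$-MPR with $\beta\ge2$. Every point covers its own cluster within $2r$, so condition 2 follows from Lemma 3.2. If condition 1 fails, then $k-1$ points outside $C_i$, including $y$, have cost at most $\beta r$. As above, $C_i$ then has radius $r$, which contradicts condition 2.

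Suppose the test accepts and some center set of cost at most $\alpha r$ misses $C_i$. Take $p\in C_i$ and a center $y$ with $d(y,p)\le\alpha r$. Condition 2 gives $d(x,p)<\alpha r/\beta$ for all $x\in C_i$. So $y$ covers $C_i$ within $\alpha(1+1/\beta)r\le\beta r$, contradicting condition 1. Thus every $\alpha$-optimal center set meets each cluster once, and condition 2 fixes the assignment.

### 3.2 Hardness

We use the following NP-complete problem [15]. Given $3t$ elements, a family of triples, and one exact cover $\mathcal K$, decide whether there is a second exact cover.

**Asymmetric, $\beta<\alpha+1$.** Create a root $o$, a point for each triple, and a point for each element. A triple in $\mathcal K$ has an arc of length $\alpha$ from $o$ and arcs of length 1 to its elements. Every other triple has an arc of length 1 from $o$ and arcs of length $\alpha$ to its elements. Let $d$ be the path distance truncated at $\alpha+1$, and let $k=t+1$.

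The optimal radius is 1. The center sets of cost at most $\beta$ are exactly the sets consisting of $o$ and an exact cover, and each has cost at most $\alpha$. If $\mathcal K$ is the only cover, each non-center is at distance 1 from one center and $\alpha+1$ from the others, so the instance is $\beta$-PR. A second cover puts two centers in the cluster of $o$, so by Lemma 3.2 the instance is not $\alpha$-MPR.

**Symmetric, $\beta<2$.** We adapt the graph of [7, 4]. Join each triple to its elements, and join an apex to all triples and to two new leaves. Adjacent points are at distance 1, all other pairs are at distance 2, and $k=t+1$.

The center sets of cost below 2 consist of the apex and an exact cover. A unique cover gives a $\beta$-PR instance. Two covers give two different optimal clusterings.

**Symmetric, $\beta^2<\alpha(\beta+1)$.** Choose $\eta$ with $\beta-\alpha<\eta<\alpha/\beta$. Take two disjoint copies of a SAT formula, with $m$ variables in total. Let $k=m+2$ and create these groups:

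- for each variable, its two literals and a dummy point, pairwise at distance $\eta$;
- one group of all clauses, pairwise at distance $\eta$;
- three special points, pairwise at distance 1.

A literal is at distance $\alpha$ from the clauses containing it. All other distances are $\alpha+\eta$. This is a metric, and the groups form an optimal clustering of radius 1.

A center set of cost at most $\beta$ meets every variable group and the special group. If it misses the clause group, then one copy of the formula has one center per variable, and these centers satisfy that copy. So for an unsatisfiable formula there is one center per group. Since $\beta\eta<\alpha$ and $\beta<\alpha+\eta$, the instance is then $\beta$-PR.

For a satisfiable formula, the true literals and two special points have cost at most $\alpha$. By Lemma 3.2 the instance is not $\alpha$-MPR. This proves Theorem 3.1. ∎

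## 4 Verifying $(\alpha,\epsilon)$-perturbation resilience for $k$-median and $k$-means

**Theorem 4.1.** There are a constant $C$ and a deterministic polynomial-time algorithm with the following guarantee. Given any $k$-median or $k$-means instance and any $\alpha\ge1$, let $\beta=(C\alpha)^{48}$. The algorithm outputs a partition $\mathcal P$ and a number $E$ such that

1. every $\alpha$-optimal clustering is within distance $E$ of $\mathcal P$, and
2. $E\le\beta^z\,\mathrm{ins}(\beta)$.

In particular, the test $2E\le\epsilon n$ accepts only $(\alpha,\epsilon)$-PR instances, and it accepts all $(\beta,\epsilon/4\beta^z)$-PR instances.

**Proof idea.** A perturbation can move points across a boundary. It can also remove a center in one place and spend it in another. To control the second effect, we guess a price $\lambda$ for a center and find the dense spots, called *anchors*, that are worth this price.

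From the anchors we build partitions called *drafts*, by opening anchors, closing them, or splitting them in two. A split is optimal for a perturbation only if its centers are hard to replace, and four kinds of *gadgets* capture when this happens.

We then prove two statements. Every draft is imitated by random $\beta$-optimal clusterings, so drafts that disagree are evidence of real instability. Conversely, the distance from any $\alpha$-optimal clustering to a draft can be charged to disagreements within a short list of drafts.

**Conventions.** All proximity is now measured by $c$. With $\rho=2^z$,
$$c(p,q)\le\rho\max\{c(p,o),c(o,q)\}.\tag{1}$$
We use (1) without comment. Constants in $O(\cdot)$ depend only on $z$, as does a small constant $\theta$ fixed in Lemma 4.7. Let $C$ be large compared with all of these, and put
$$A=C^z\gamma,\qquad K=A^{22},\qquad R=A^{47}.$$
Thus every quantity $O(\gamma)$ is much smaller than $A$, and $\beta^z=A^{48}$.

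### 4.1 Anchors and drafts

Fix $\lambda>0$. We use a variant of the radii of Mettu and Plaxton [13]:
$$r(p)=\min\{r:\ r\cdot|\{q:c(p,q)\le r\}|\ge\lambda\}.$$
The *weight* of a set is the sum of its radii. A point $y$ *absorbs* $p$ if $c(y,p)<r(p)/\rho$. A point $p$ *reaches* $y$ if $c(p,y)\le A^{11}r(p)$. The next fact follows directly from the definitions.

**Fact 4.2.** We have $r(p)\le\lambda$ and $r(p)\le\rho\max\{c(p,q),r(q)\}$. At most $\lambda/r(p)$ points $q$ have $c(p,q)<r(p)$.

If $y$ absorbs $p$, then their radii are within a factor $\rho$ and $c(y,p)<\min\{r(p),r(y)\}$. So $y$ absorbs at most $\lambda/r(y)$ points, of total weight at most $\rho\lambda$. The points absorbing a given $p$ also weigh at most $\rho\lambda$.

**Lemma 4.3.** We can compute a set $M$ of *anchors*, disjoint *cores* $Q_m\ni m$ of sizes $h_m$, and a *home* anchor for every point, with the properties below. The *guards* of $m$ are the $\lceil h_m/2\rceil$ points of $Q_m$ nearest to $m$. A point is *loose* if it lies in no core and no anchor absorbs it.

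- **(A1)** $h_m=\Theta(\lambda/r(m))$. No point absorbs points of two different cores.
- **(A2)** For every $y$, at least $h_m/4$ guards $q$ of $m$ have $c(q,y)\ge c(m,y)/\rho^2$.
- **(A3)** If $p$ has home $m$, then $c(p,m)=O(r(p))$ and $r(m)=O(r(p))$.
- **(A4)** The non-loose points with home $m$ include $Q_m$. They have radius $\Theta(r(m))$ and total weight $O(\lambda)$. If $h_m=1$, then $m$ is home only to itself.

*Proof.* If $r(p)=\lambda$, no other point is at cost below $\lambda$ from $p$. Such a point absorbs only itself and is absorbed only by itself. Make it an anchor with core $\{p\}$.

Scan the other points by nondecreasing radius. Make $o$ a *seed* unless an earlier seed is within $\rho^2r(o)$ of it. The core of a seed $o$ consists of $h=\lceil\lambda/r(o)\rceil\ge2$ points within $r(o)$ of $o$.

A core point $q$ has $r(q)\le\rho r(o)$. If $r(q)<r(o)$, then $q$ is within $\rho^2r(q)$ of a seed $o'$ earlier than $o$, and $c(o,o')>\rho^2r(o)$ forces $r(q)>r(o)/\rho$. A point absorbing $q$ is within $\rho r(o)$ of $o$, so the separation of seeds gives (A1). Since points absorb themselves, the cores are disjoint.

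The anchor $m$ of this core is a core point that minimizes the cost $g$ to its $\lceil h/4\rceil$-th nearest core point, counting itself. If $c(m,y)>\rho g$, these nearest points satisfy (A2). Otherwise, the core points $q$ with $c(q,y)<c(m,y)/\rho^2$ are pairwise at cost below $g$. There are then fewer than $h/4$ of them, and (A2) follows again.

The home of a core point is its anchor. The home of another non-loose point is an anchor that absorbs it. A loose point $p$ is within $\rho^2r(p)$ of a seed of radius at most $r(p)$, and its home is the anchor of that seed. Fact 4.2 gives (A3) and (A4). ∎

**Pools.** A *pool* is a set of loose points that all reach a common point and whose weight lies in $[16\rho\lambda,17\rho\lambda]$. Fix a maximal family of disjoint pools, and let $T$ be its size. By maximality,
$$\text{the loose points that reach one of }a\text{ given points weigh }O(\lambda(a+T)).\tag{2}$$

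**Principal anchors.** Scan $M$ by nondecreasing radius. An anchor $j$ is *secondary* if an earlier principal anchor, its *parent*, is within $AKr(j)$ of it. Otherwise it is *principal*. Let $M'$ and $D$ be the sets of principal and secondary anchors. For distinct $i,i'\in M'$ and any point $p$,
$$c(i,i')>AK\max\{r(i),r(i')\},\qquad c(p,M')=O(AKr(p)).\tag{3}$$
We also have
$$i\in M'\text{ and }c(q,i)<c(i,M'\setminus i)/\rho\ \Longrightarrow\ r(i)=O(r(q)).\tag{4}$$
To see this, let $i'$ be the home of $q$ if it is principal, and its parent otherwise. Then $r(i')=O(r(q))$ and $c(q,i')=O(AKr(q))$. If $i'\ne i$, then $c(q,i')>AKr(i)/\rho$.

**Budgets.** Let $T'=\lfloor\theta T\rfloor$. Put $f=0$ if $|M|-k\ge T'$, and $f=T'$ otherwise. Define
$$u=k-|M'|,\qquad s=|M|-k+f,\qquad t=\min\{u,s\}.$$
Here $u$ limits how many secondary anchors we can open, and $s$ limits how many we can close. We call $\lambda$ *admissible* if $t\ge0$. Note that $s\le2f$ when $f>0$.

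**Gadgets.** For principal $i$, let $j_i$ be the nearest other anchor, $\delta_i=c(i,M\setminus i)$, and $I_i=\{p:c(p,i)<\delta_i/K\}$. Call $i$ *solid* if $\delta_i\ge Kr(i)$. Its *vicinity* is then $V_i=\{p:c(p,i)\le\delta_i/A^{12}\}$, which contains $I_i$ and $Q_i$. A point absorbed by a point of $V_i$ has radius, and cost to $i$, both $O(\delta_i/A^{12})$. Hence
$$\text{a point absorbed by a point of }V_i\text{ has home }i\text{ and reaches no other anchor.}\tag{5}$$
A *donor* for $i$ is a secondary anchor that reaches $i$.

**Definition 4.4.** A *gadget* at a solid anchor $i$ with $h_i\ge2$ consists of two centers $x\ne y$ in $V_i$ and some sets *pinned* to them. There are four types.

- **(a)** Here $x=i$ and $y$ is the nearest other point to $i$. The gadget uses any pool that reaches $i$. The points of the pool absorbed by neither center are cut into two sets of weight at least $6\rho\lambda$, one pinned to each center.
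- **(b)** The centers are as in (a). The gadget uses at most four donors with $\sum_j\min\{h_j,2\}\ge4$. Halve each donor core that has two or more points, which yields at least four parts. Two parts from different donors are pinned to each center, and $Q_i$ is pinned to the pair $\{x,y\}$.
- **(c)** Here $x=i$, and $y$ absorbs no point of $Q_i$. The cores of two donors are pinned to $y$.
- **(d)** The anchor $i$ reaches both $x$ and $y$, and neither absorbs a point of $Q_i$. The gadget uses two donors. One donor core and one half of $Q_i$ are pinned to each center.

The *value* of a gadget of type (c) is the number of $p\in I_i\setminus Q_i$ with $c(p,i)\ge c(y,i)/A$. The other types have value $|I_i|$. A gadget is *allowed* if it has at most $s+1$ donors.

**Definition 4.5.** A *plan* consists of a set $O\subseteq D$ of open anchors and at most $s$ gadgets. The gadgets are at distinct anchors, use disjoint pools and donors, and have no open donor.

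The center set $X$ of the plan is $M'\cup O$, with each gadget's anchor replaced by its two centers. We require $k-f\le|X|\le k$. An anchor in $X$ is *plain* unless it has a gadget of type (a) or (b). The guards of a plain anchor are pinned to it.

Put $\ell(p)=\min\{r(p),c(p,X)\}$. An assignment $\sigma:S\to X$ is *legal* if it respects the pins and $c(p,\sigma(p))\le R\,\ell(p)$ for all $p$. Its partition is a *draft*.

Call a point *exposed* if no center absorbs it. An exposed point has $\ell(p)\ge r(p)/\rho$.

By (A1) and (5), no other center absorbs a point in the core of a plain anchor. Likewise, all sets pinned in Definition 4.4 are exposed, except $Q_i$ in type (b), whose points only $x$ and $y$ can absorb. So each pinned point can be assigned at cost $O(A^{11})\ell(p)$. By (3), the other points can go to their nearest centers. Every plan therefore has a draft.

### 4.2 Drafts are evidence of instability

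We first give a sufficient condition for $\beta$-optimality.

**Lemma 4.6.** Let $(X,\sigma)$ be a solution with $c(p,\sigma(p))\le\rho R\,\ell(p)$ for all $p$. Suppose $X$ is divided into the following kinds of centers.

- *Guarded centers:* anchors that serve their guards, and from whose cores no other center absorbs a point.
- *Pooled centers:* centers that serve exposed points of total weight at least $4\rho\lambda$.
- *Teams* of one or two centers. Each team has its own family of cores, shared with no other team or guarded center. For each nonempty subset $Z$ of the team, at least $|Z|+1$ of these cores have a sixth of their points served by $Z$ and absorbed by no center outside $Z$.

Then $\sigma$ is $\beta$-optimal.

*Proof.* Let $\tau$ have image $Y$ with $|Y|\le k$. Let $U$ be the set where $\tau\ne\sigma$, and put $\Phi=\sum_{p\in U}c(p,\tau(p))$. By Fact 2.2, it suffices to prove $\sum_{p\in U}\ell(p)=O(\Phi)$.

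Call $y$ the *substitute* of a guarded center $m\notin Y$ if $y$ is the only point of $Y$ that absorbs a point of $Q_m$. Then $y\notin X$, $r(y)=\Theta(r(m))$ and $c(m,y)=O(r(m))$. Each guard $q$ of $m$ lies in $U$, and either $\tau(q)=y$ or $c(q,\tau(q))\ge r(q)/\rho=\Omega(c(q,y))$. By (A2), the guards contribute $\Omega(h_mc(m,y))$ to $\Phi$.

Let $Y^*$ be the set of non-substitutes in $Y\setminus X$. Let $X^*$ be the set of centers in $X\setminus Y$ that have no substitute. By (A1), distinct centers have distinct substitutes, so $|Y^*|\le|X^*|$.

Let $\Psi$ be the sum of $\ell(p)$ over those $p\in U$ that no point of $Y^*$ absorbs. We claim $\Psi=O(\Phi)$. Points with $c(p,\tau(p))\ge\ell(p)/\rho$ contribute at most $\rho\Phi$. Any other such point is absorbed by $\tau(p)\notin X$, so $\tau(p)$ is the substitute $y$ of some $m$. From $\ell(p)\le c(p,m)$ we get $\ell(p)\le\rho c(m,y)$. Since $y$ absorbs $O(h_m)$ points, the guards of $m$ pay for them. This proves the claim.

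It remains to bound $|Y^*|$. Suppose $X^*$ has $a_1$ pooled centers and $a_2$ others. Each point of $Y^*$ absorbs weight at most $\rho\lambda$, so
$$4\rho\lambda a_1\le\rho\lambda|Y^*|+\rho\Psi.$$

Divide the other $a_2$ centers into units. A unit is a guarded center with its core, or the part $Z$ of a team that lies in $X^*$, with its $|Z|+1$ cores. If some core of a unit has no point absorbed by $Y\setminus X$, the unit's points contribute $\Omega(\lambda)$ to $\Phi$.

Every other unit $Z$ accounts for at least $|Z|+1\ge\frac32|Z|$ points of $Y^*$. For a guarded center, this holds because it has no substitute. By (A1), no point is counted twice. Hence $a_2\le\frac23|Y^*|+O(\Phi/\lambda)$.

Together, $|Y^*|\le\frac{11}{12}|Y^*|+O(\Phi/\lambda)$. Therefore $\sum_U\ell(p)\le\Psi+\rho\lambda|Y^*|=O(\Phi)$. ∎

A draft may have fewer than $k$ centers. We add the missing ones at random, so that they rarely affect any given point.

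**Lemma 4.7.** For every draft there is a random $\beta$-optimal clustering such that each fixed pair of points is discordant with probability at most $1/10$.

*Proof.* If $f=0$, Lemma 4.6 applies to the draft itself. Plain anchors are guarded, the centers of type (a) are pooled, and the teams are $\{x,y\}$ in types (b) and (d) and $\{y\}$ in type (c). So assume $f>0$. There are then at most $2f$ gadgets. In this proof, hidden constants do not depend on $\theta$.

*Sampling.* Sort each of the $T$ fixed pools by increasing radius. Its *head* is the shortest prefix of weight at least $\lambda$. Cut the rest into two *funds* of weight at least $6\rho\lambda$ each. Choose $6f$ of the pools uniformly at random. From each chosen head, draw a *candidate* with probability proportional to radius.

A point is *hit* if it lies in a chosen pool or is absorbed by a candidate. Each $y$ is a candidate with probability at most $6\theta r(y)/\lambda$. By Fact 4.2, each point is hit with probability $O(\theta)$.

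A gadget of type (a) *fails* if more than a third of the weight of one of its pinned sets is hit. Another gadget fails if more than half of the points of one of its pinned sets are hit. By Markov's inequality, each gadget fails with probability $O(\theta)$.

A candidate is *good* if it is not already a center and each of its funds has weight at least $4\rho\lambda$ absorbed by no candidate or gadget center. A fund loses at most $\rho\lambda$ to its own candidate, and $O(\theta\lambda)$ in expectation to the others. The gadget centers absorb weight at most $4f\rho\lambda$ from all $T$ pools together. So the expected number of bad candidates is $O(\theta f)$. We condition on the event, of probability $1-O(\theta)$, that at least $3f$ are good.

*The solution.* Replace each failed gadget by its anchor, which becomes plain. Add good candidates until there are $k$ centers; at most $3f$ are needed. Then assign points as follows.

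- An added candidate $y$ takes the exposed points of its first fund.
- If $y$ absorbs a core point of a plain anchor $m$, then $m$ takes the exposed points of the second fund and is treated as pooled.
- The remaining plain anchors take their guards.
- Every other point keeps its center, unless that center was removed or a newly added center absorbs the point. In those cases it goes to its nearest center.

A fund point $q$ has $r(q)\ge r(y)$, so it is within $O(A^{11}r(q))$ of $y$, and of $m$ when the second rule applies. For a point that keeps its center, $\ell$ falls by at most a factor $\rho$. So the cost condition of Lemma 4.6 holds. The surviving gadgets still give pooled centers or teams. Hence the solution is $\beta$-optimal.

A point keeps its center unless it is hit, or its center belongs to a failed gadget, or its home is the anchor of a failed gadget. This has probability $O(\theta)$. We fix $\theta$ so that it is at most $1/20$. ∎

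### 4.3 The algorithm

For an admissible $\lambda$, the *base plan* has no gadgets and opens an arbitrary set $O_0$ of $\min\{u,|D|\}$ secondary anchors. Let $X_0=M'\cup O_0$. The *base draft* assigns the core of each $i\in X_0$ to $i$, and every other point to its nearest center.

Put $\Delta_i=c(i,X_0\setminus i)$. A point $p$ in the base cluster of $i$ is *far* if $c(p,i)\ge\Delta_i/AK$. If $i$ is principal, a non-far point of its cluster is *inner* if it lies in $I_i$, and *middle* otherwise. If $i$ has a middle point, then $\delta_i<\Delta_i/A$. In that case $j_i$ is a closed secondary anchor in the base cluster of $i$.

Suppose we are given $g\le t$ compatible gadgets and a set $J\subseteq D$ that contains their donors, with $|J|-g\le s$. Opening $\min\{u-g,|D|-|J|\}$ anchors of $D\setminus J$ gives a plan. So the plans below exist.

**Algorithm 1.** For each admissible $\lambda=2^ac(p,q)/A^7$, with $p\ne q$ and integer $0\le a\le\log_2n$, form these plans.

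1. The base plan.
2. Among the principal anchors that have middle points, take up to $u$ with the most. Form a plan that opens their $j_i$ in place of as many anchors of $O_0$.
3. If $t\ge1$, form one plan with $J$ open and one with $J$ closed. Do this for every singleton $J\subseteq D$, and for the set $J^*$ of the $\min\{t,|D|\}$ secondary anchors with the largest cores.
4. If $t\ge1$, repeatedly select an allowed gadget of maximum value whose anchor, pool points and donors are unused. Form a plan from the first $\max\{1,\lfloor t/3\rfloor\}$ selected gadgets, or from all if there are fewer. Also form a one-gadget plan for each anchor that has an allowed gadget.

The list $\mathcal L$ collects, over all these $\lambda$, one draft of each plan (the base draft in step 1), all its legal single-point changes, and the drafts built in the proof of Lemma 4.8. Let $W$ be the diameter of $\mathcal L$. Output any $\mathcal P\in\mathcal L$ and $E=(A^{45}+1)W$.

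Every step takes polynomial time. In particular, a pool reaching $i$ is available exactly when the unused loose points reaching $i$ weigh at least $16\rho\lambda$.

Let $\Sigma_{\rm far}$ be the number of far points, and $\Sigma_{\rm mid}$ the number of middle points of the anchors taken in step 2. Let $\Sigma_{\rm core}=\sum_{j\in J^*}h_j$, and let $\Sigma_{\rm gad}$ be the total value of the first plan in step 4. A sum is zero if its step is skipped.

**Lemma 4.8.** For every admissible $\lambda$ tried by the algorithm, each of these four sums is $O(W)$.

*Proof.* We use two observations.

First, among the points of the base cluster of $i$ beyond any positive cost threshold, at least half are not guards. Indeed, if a guard is beyond the threshold, then so are all non-guard core points.

Second, suppose two centers $x,y$ of a plan lie in one base cluster. Suppose $a$ of its points may legally go to $x$, and $b$ of them may go to $y$. Then we can create $\Omega(\min\{a,b\})$ disjoint pairs that are discordant with the base draft. This can be done in all base clusters at once, because legality is a condition on individual points.

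*Far points.* A far point $p$ of $i$ is within $\rho AKc(p,i)=O(A^2K^2)\ell(p)$ of another center. It may go there unless it is a guard. In each cluster, pair up the far non-guards, pairing a leftover one with $i$, and move one point of each pair.

*Middle points.* Consider an anchor $i$ taken in step 2. Centers other than $i$ and $j_i$ are at cost $\Omega(\Delta_i)$ from its non-far points, so they neither pin these points nor are nearest to them.

A middle point has $c(p,j_i)\le\rho Kc(p,i)$, so it may go to $j_i$ unless it is a guard of $i$. It may stay with $i$ unless it is absorbed by $j_i$ or is a guard of $j_i$. By (4), there are $O(h_{j_i})=O(h_i)$ such exceptions. All of $Q_i$ may stay with $i$. The two observations give $\Omega(\Sigma_{\rm mid}-\Sigma_{\rm far})$ discordant pairs.

*Cores.* With $J^*$ closed, assign each of its cores to the parent. With $J^*$ open, the guards of these anchors and of their parents lie in separate clusters. A parent $i$ of $j$ has $h_i=\Omega(h_j)$. So the two drafts are at distance $\Omega(\Sigma_{\rm core})$.

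*Gadgets.* By (5), the points of $V_i$ are neither absorbed nor pinned by centers outside the gadget at $i$. They have radius $\Omega(r(i))$, so only $O(h_i)$ of them are absorbed or pinned by $x$ or $y$.

In types (a), (b) and (d), each remaining point of $I_i$ may go to either center. Each center may also take $\Omega(h_i)$ core points. In type (d), this holds by the pins. In types (a) and (b), each $p\ne i$ has $c(p,y)\le\rho c(p,i)$, and the guards given by (A2) may stay with $i$. So each center may take $\Omega(|I_i|)$ points.

In type (c), every point counted in the value may go to $y$. All but $O(h_i)$ of them may stay with $i$, as may all of $Q_i$. The second observation completes the proof. ∎

### 4.4 Every $\alpha$-optimal clustering is near a base draft

Fix an $\alpha$-optimal solution with center set $B$ and clusters $S_b$. Let $b_p$ be the cost that $p$ pays, and let $\mathrm{cost}(U)=\sum_{p\in U}b_p$. Put
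$$\Lambda=\min_{b\in B}\sum_{p\in S_b}c(p,B\setminus b).$$
One of the values $\lambda=2^ac(p,q)/A^7$ satisfies $A^7\lambda\le\Lambda<2A^7\lambda$. Fix this value.

Close the minimizing center and open any point $y$. Fact 2.2 gives, for every $U$,
$$\mathrm{cost}(U)\le\gamma\Big(\Lambda+\sum_{p\in U}c(p,y)\Big).\tag{6}$$
Take $y=p$, and let $U$ be the ball of radius $r(p)$ around $p$. If $c(p,B)>\rho r(p)$, each of its at least $\lambda/r(p)$ points pays at least $c(p,B)/\rho$. Also $b_p\le\gamma c(p,B)$ by Fact 2.2. Hence
$$c(p,B)\le A^8r(p),\qquad b_p\le A^9r(p).\tag{7}$$
For an anchor $m$, let $x_m$ be its nearest center in $B$. By (3) and (7), the $x_i$ for principal $i$ are distinct.

By Fact 4.2, every $U\subseteq S_b$ satisfies
$$\sum_{p\in U}\max\{b_p,r(b)\}\le\mathrm{cost}(U)+\lambda.\tag{8}$$
Call $b$ *heavy* if $c(b,B\setminus b)\le A^2r(b)$, and *light* otherwise. For heavy $b$, (8) gives $\Lambda\le\rho A^2(\mathrm{cost}(S_b)+\lambda)$, so
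$$\mathrm{cost}(S_b)=\Omega(A^5\lambda).\tag{9}$$

A light center $b$ serves every point within $Ar(b)$ of it. We say that it *owns* its home $m$. Then $b=x_m$, and $b$ serves every point within $O(r(m))$ of $m$. If $p$ has home $m$ and is not served by $b$, then $p$ is loose and $c(p,b)\le\rho c(p,m)=O(r(p))$.

Let $H$ be the set of heavy centers and $M_0$ the set of unowned anchors. Then $|M_0|=|M|-k+|H|$.

**Lemma 4.9.** The value $\lambda$ is admissible, $T=O(s+1)$, and $|H|,|M_0|\le Ks$.

*Proof.* The $x_i$ are distinct, so $u\ge0$. Choose $M_1\subseteq M_0$ of size $\min\{|H|,|M_0|\}$ that contains every principal $i$ with $x_i$ heavy. This omits $e=\max\{|M|-k,0\}$ unowned anchors.

Replace $H$ by $M_1$ and reassign the points of the heavy clusters. A point whose home is owned or lies in $M_1$ now pays $O(r(p))$. By (2) and (A4), these points weigh $O(\lambda(|H|+T))$. A point whose home is omitted pays $O(AKr(p))$, by (3) and (7). These points exist only if $e>0$, and they weigh $O(\lambda(e+T))$. Fact 2.2 and (9) give
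$$A^5|H|=O(\gamma)\big(|H|+T+\mathbf 1_{e>0}\,AK(e+T)\big).$$

If $e>0$, then $s\ge\max\{e,T'\}$. So $e+T=O(s)$ and $|H|\le Ks/2$.

If $e=0$, then $|H|\le\theta T/4$. Since $|H|$ is an integer, this implies $|H|\le T'/2$. As $k-|M|\le|H|$, we get $s\ge T'/2\ge|H|$.

In both cases $|M_0|\le s+|H|$. ∎

Call a principal anchor $i$ *split* if some $p$ with $c(p,i)<\Delta_i/K$ is served by a center $b\ne x_i$. Then
$$c(b,i)=O\big(\gamma\max\{c(p,i),A^8r(i)\}\big)<c(i,M'\setminus i)/\rho.\tag{10}$$
The open balls with these last radii around the principal anchors are disjoint, and each contains its $x_i$. So at most $u$ anchors are split.

The *loss* of a principal anchor $i$ is the number of points of $I_i$ not served by $x_i$. The next lemma shows that the gadgets account for every way of splitting a solid anchor.

**Lemma 4.10.** If a solid anchor has positive loss, then $t\ge1$ and the anchor has an allowed gadget. The total loss of the solid anchors is $O(K\Sigma_{\rm gad})$.

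*Proof.* Let $i$ be solid with positive loss. Let $x=x_i$, and let $y$ be the second nearest center to $i$. By (10), both lie in $V_i$ and so have home $i$. Hence $h_i\ge2$. Also $c(x,y)=O(c(y,i))=O(r(y))$, so $y$ is heavy. Thus there are at most $\min\{u,Ks\}\le Kt$ such anchors, and $t\ge1$.

*Step 1: finding gadgets.* For $b\in\{x,y\}$ and $p\in S_b$, we have $c(b,i)=O(r(b))=O(A^9r(p))$. So all points of $S_x\cup S_y$ reach $i$. Call $i$ *rich* if the loose points among them weigh at least $32\rho\lambda$. A rich anchor has a gadget of type (a).

Suppose $i$ is not rich. Call $p$ *strained* if $b_p>Ar(p)$. A point of $S_x\cup S_y$ is a *visitor from $j$* if its home is $j\ne i$ and it is strained or non-loose. The unstrained non-visitors cost $O(A\lambda)$ in total.

We check that the home $j$ of a visitor $p\in S_b$ is a donor. If $p$ is strained, then
$$b_p\le\gamma\rho\max\{c(p,j),A^8r(j)\},$$
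and the second term must be the maximum. If $p$ is non-loose, then $r(p)=\Theta(r(j))$. Either way $c(j,b)\le A^{10}r(j)$. Since $b\in V_i$, the anchor $j$ reaches $i$. By (3), it is secondary.

Call a set *diverse* if, for every anchor $m$, its visitors from anchors other than $m$ cost at least $A^2\lambda$. A diverse set has visitors from at least two donors.

We claim that $S_b$ is diverse whenever $b\in\{x,y\}$ is heavy and serves no strained point with home $i$. Replace $b$ by $m$. Send the points of $S_b$ with home $m$ to $m$, and the remaining set $U$ to the center nearest to $b$. By (8), (9) and Fact 2.2,
$$A^5\lambda=O(\gamma A^2)(\mathrm{cost}(U)+\lambda).$$
So $\mathrm{cost}(U)\ge2A^2\lambda$, and the claim follows.

Put $\mu=\max\{c(x,i),r(i)\}$, so $\mu=O(r(x))$. There are three cases.

*Case 1: $c(y,i)>A\mu$.* A point $p$ not served by $x$ satisfies $c(y,i)\le\gamma\rho^2\max\{c(p,i),c(x,i)\}$, so $c(p,i)\ge c(y,i)/\gamma\rho^2$. Such a point lies outside $Q_i$. It pays $O(\gamma c(p,i))$, so it is unstrained if its home is $i$. Thus $S_y$ is diverse. Any two donors give a gadget of type (c) with center $y$, whose value is at least the loss.

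*Case 2: $c(y,i)\le A\mu$, and $x$ or $y$ absorbs a point of $Q_i$.* Both centers are heavy, and $c(x,i)=O(r(i))$. So no point with home $i$ is strained, and both $S_x$ and $S_y$ are diverse. A donor with $h_j=1$ cannot visit both. Hence any two donors visiting $S_x$, together with any two visiting $S_y$, give a gadget of type (b).

*Case 3: $c(y,i)\le A\mu$, and neither absorbs a point of $Q_i$.* Replace $x,y$ by $i,m$. Send their points with home $i$ or $m$ home, and the remaining set $U$ to $i$. By (8) and (9), $A^5\lambda=O(\gamma)(\mathrm{cost}(U)+\lambda)$. So $S_x\cup S_y$ is diverse. By (7), $i$ reaches $x$ and $y$. Any two donors give a gadget of type (d).

For $v\ge1$, let $n_v$ count the solid anchors with loss at least $v$. Let $g_v$ count the gadgets of value at least $v$ selected in step 4 of the algorithm. Since $n_v\le Kt$, it suffices to prove $n_v=O(Kg_v)$ and sum over $v$.

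*Step 2: the case $s\ge3$.* All gadgets are allowed. Stop the greedy selection after its first $g_v$ gadgets. Consider an anchor with loss at least $v$ that has none of them. No gadget of value at least $v$ is available there.

If the anchor is rich, used pools cover weight at least $16\rho\lambda$ of $S_x\cup S_y$. These sets are disjoint for different anchors, so there are $O(g_v)$ such anchors.

Otherwise, one of its diverse sets has visitors from at most one unused donor. So its visitors from used donors cost at least $A^2\lambda$. Now fix a donor $j$. Applying (6) to the strained points with home $j$ shows that they cost at most $2\gamma\Lambda$ in total. Its other visitors cost $O(A\lambda)$. So all visitors from $j$ cost at most $A^8\lambda$.

At most $4g_v$ donors are used. Therefore $n_v=O(A^6g_v)$.

*Step 3: the case $s\in\{1,2\}$.* Here $n_v\le2K$. It suffices to show that each anchor with positive loss has an *allowed* gadget of value at least its loss. Only Case 2 needs an argument.

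Let $Z=H\setminus\{x\}$, which contains $y$. Let $N$ be the set of unowned anchors other than $i$ that are home to a point served by $Z$. Suppose $|N|\le|Z|$, and replace $Z$ by $N$. Each affected point can go to its home, to the owner of its home, or to $x$, at cost $O(r(p))$. Since $T=O(1)$, the total is $O(\lambda|Z|)$. This contradicts (9) and Fact 2.2. So $|N|\ge|H|$.

Let $a$ be the number of donors with $h_j=1$ that visit $S_x$. These donors and $i$ are unowned and lie outside $N$. Hence
$$s\ge|M|-k=|M_0|-|H|\ge a+1.$$
Take two donors visiting $S_x$ and two visiting $S_y$.

- If two distinct ones have $h_j\ge2$, those two suffice.
- If exactly one does, three donors suffice. Then $a\ge1$, so $s\ge2$.
- If none does, then $a\ge2$, contradicting $s\le2$.

So the gadget is allowed. ∎

*Proof of Theorem 4.1.* We remove points until the clustering of $B$ agrees with the base draft. First remove the $\Sigma_{\rm far}$ far points.

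For $j\in O_0$ we have $\Delta_j\le AKr(j)$. So its non-far points are at cost below $r(j)$ from $j$, and there are $O(h_j)$ of them. If $j$ is owned, $x_j$ serves them all. Remove them if $j$ is unowned, or if its owner is $x_i$ for a principal $i$; in the latter case $i$ is unowned. By Lemma 4.9, this affects at most $\min\{u,2Ks\}\le2Kt$ anchors. It removes $O(K\Sigma_{\rm core})$ points.

For principal $i$, remove the non-far points of its cluster that $x_i$ does not serve. These occur only at the at most $u$ split anchors, and they are of three kinds.

- At most $\Sigma_{\rm mid}$ are middle points.
- By Lemma 4.10, $O(K\Sigma_{\rm gad})$ are inner points of solid anchors.
- The rest are inner points of non-solid anchors $i$. They are at cost below $r(i)$ from $i$, so there are $O(h_i)$ of them and $i$ is unowned. There are at most $Kt$ such anchors. By (3), their $j_i$ are distinct and secondary. Since $r(j_i)\le\rho Kr(i)$, we have $h_i=O(Kh_{j_i})$. These points number $O(K^2\Sigma_{\rm core})$.

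Each remaining point in the base cluster of $i\in X_0$ is served by $x_i$, and these centers are distinct. By Lemma 4.8, we removed $O(K^2W)\le A^{45}W$ points. The base draft is within $W$ of $\mathcal P$, which proves part 1. Applying Lemma 4.9 to an optimal solution also shows that $\mathcal L$ is nonempty.

For part 2, take two drafts at distance $W$. They have at least $W/2$ disjoint discordant pairs. Apply Lemma 4.7 to both. Each pair remains discordant with probability at least $4/5$, so $\mathrm{ins}(\beta)\ge2W/5$. Hence $E\le A^{46}\,\mathrm{ins}(\beta)\le\beta^z\,\mathrm{ins}(\beta)$. ∎

## 5 Verifying local perturbation resilience

Call a set *certified* if it is a cluster of every draft in $\mathcal L$. The certified sets can be listed in polynomial time.

**Theorem 5.1.** For every $k$-median or $k$-means instance and every $\alpha\ge1$, each certified set is an $\alpha$-resilient cluster. Each $\beta$-resilient cluster is certified, where $\beta=(C\alpha)^{48}$.

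*Proof.* Suppose a draft lacks the cluster $F$. Then it separates two points of $F$, or joins a point of $F$ with a point outside $F$. By Lemma 4.7, some $\beta$-optimal clustering does the same. This proves the second statement.

For the first, fix $B$ and $\lambda$ as in Section 4.4. We use this observation:

$(*)$ If $t\ge1$, $i$ is principal, $j$ is secondary and $c(i,j)\le AKr(j)$, then no certified set contains $i$ or $j$.

Indeed, the plan of step 3 that opens $j$ separates the two. In the plan that closes $j$, the point $j$ is exposed and may go to $i$.

Let $F$ be certified, so it is the base cluster of some $i\in X_0$. It has no far point, since otherwise a single legal change would alter it. If $i\in O_0$, then $u\ge1$, and $(*)$ applied to its parent forces $s=0$. When $s=0$, every anchor is owned, by Lemma 4.9.

*The center $x_i$ serves all of $F$.* If $i\in O_0$, this holds because $i$ is owned and $F$ lies within $r(i)$ of $i$. Let $i$ be principal, and suppose $x_i$ does not serve some $p\in F$. Then $i$ is split, so $u\ge1$.

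- If $p$ is a middle point, then $j_i\in F\setminus X_0$. So $|M|>k$ and $s\ge1$. The plan that opens $j_i$ splits $F$.
- If $p$ is inner and $i$ is solid, Lemma 4.10 gives a one-gadget plan whose two centers lie in $F$.
- If $p$ is inner and $i$ is not solid, then $i$ is unowned and $s\ge1$. By (4), $c(i,j_i)=O(Kr(j_i))$, so $(*)$ applies.

Each case contradicts the certification of $F$.

*The center $x_i$ serves no point outside $F$.* Suppose it serves $q\notin F$. We first show $c(q,i)\le A^{10}r(q)$. If $i$ is owned, then $c(x_i,i)=O(r(x_i))=O(A^9r(q))$, which suffices by (7). Otherwise $i$ is principal and $c(q,i)\le\rho A^9\max\{r(q),r(i)\}$. If $r(q)<r(i)$, then (3) and (4) give $r(i)=O(r(q))$.

If $q$ is exposed and unpinned in the base plan, it may therefore go to $i$, a contradiction. Otherwise its base center $j\ne i$ absorbs it or has it as a guard. Then $r(q)=\Theta(r(j))$, $c(q,j)=O(r(j))$ and $c(i,j)\le A^{11}r(j)$.

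If $s=0$, then $q$ is served by $x_j\ne x_i$, a contradiction. If $s\ge1$, then $i$ is principal, so $j\in O_0$ by (3). Now $(*)$ gives a contradiction. ∎

**Corollary 5.2.** Let $m$ be the number of points outside the $C^{48}$-resilient clusters. An optimal $k$-median or $k$-means solution, with centers from the data, can be found in time $2^m$ times a polynomial in the input size.

*Proof.* Apply Theorem 5.1 with $\alpha=1$. Certified sets are clusters of every optimal solution, so give each its best center. Try all ways of placing the remaining centers among the at most $m$ remaining points. ∎

## 6 Hardness of exact verification

**Theorem 6.1.** For every fixed $\alpha>1$, deciding whether a $k$-median or $k$-means instance is $\alpha$-PR is coNP-hard.

So unless $P=NP$, Theorems 4.1 and 5.1 cannot hold with $\beta=\alpha>1$.

*Proof.* Take a formula with $m$ variables and $N$ clauses, and let $k=m+2$. Create one group of $N$ clause points. For each variable, create a group of $N+3$ points, two of which are its literals. Distances are $\eta$ inside these groups and $1+\eta$ between them, except that a literal is at distance 1 from the clauses containing it.

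A last group $\{a,a'\}$ has $d(a,a')=\xi$ and lies at distance $N+3$ from everything else. Choose $\eta<1$ so small that $\gamma n\eta^z<1$ and $(N+\eta)/\gamma+n\eta^z<N$. Then choose a rational $\xi$ with
$$N\le\gamma\big((N-1)\eta^z+\xi^z\big)<N+\eta.$$

The groups form the optimal clustering, and every $\alpha$-optimal solution costs less than $N+2$. Such a solution has a center in every group, except possibly the clause group. If it has one center in each group, Fact 2.2 shows that its clusters are the groups. Otherwise it has a spare center. The spare center cannot lie in a variable group, since moving it to a clause would violate Fact 2.2. So both $a$ and $a'$ are centers.

If the formula is unsatisfiable, the clause points then pay at least $N+\eta$. Moving the center $a'$ to a clause violates Fact 2.2. Hence the instance is $\alpha$-PR.

If the formula is satisfiable, use the true literals, $a$ and $a'$ as centers. Multiply all unused distances by $\alpha$. By the choice of $\xi$, this solution costs no more than any solution whose clusters are the groups. Hence the instance is not $\alpha$-PR. ∎

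## 7 Conclusion

Perturbation resilience is hard to decide exactly, but it can be verified with a gap. For $k$-center we determined the gap exactly, and it separates the symmetric problem from the asymmetric one. For $k$-median and $k$-means with centers from the data, the global, local and approximate forms of resilience can all be verified on arbitrary inputs, with losses that depend only on $\alpha$.

Two questions remain. The first is how small $\beta$ can be in Theorems 4.1 and 5.1; our hardness result does not exclude $\beta=O(\alpha)$. The second is whether the bound in Theorem 4.1 can be made tight against metric perturbations alone.
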